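# The Exact Learning Curve of Latent Dirichlet Allocation on Sparse High-Dimensional Corpora

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Dirichlet allocation (LDA) is a singular statistical model. Its Bayesian generalization error is known when the vocabulary size $M$ and the number of documents $N$ are fixed and the number of words $n$ diverges. In that limit every word occurs many times in every document, whereas the word–document table of a real corpus is almost empty. In this paper, we determine the generalization error of overfitted LDA when $M$ and $N$ diverge in proportion and $n/(M+N)$ diverges, however slowly. Under regularity conditions on the true distribution, and away from one critical ratio $M/N$, the learning curve predicted by algebraic geometry remains exact, with a polynomially small relative error. The order $M+N$ of the sample size cannot be lowered. The theorem also covers a range of sparse Dirichlet priors. In contrast, the classical formula for the marginal likelihood does not survive: $\log n$ must be replaced by $\log\{n/(M+N)\}$.

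## 1. Introduction

Latent Dirichlet allocation (LDA) [2] represents each document of a corpus as a mixture of a few topics. The true number of topics $H_0$ is unknown, so a larger number $H$ is often fitted. The parameter is then not identifiable and the posterior is far from normal. Counting parameters no longer tells us how well the model predicts.

For such singular models, Watanabe [17] showed that the generalization error $G_n$ and the free energy $F_n$ satisfy
$$\mathbb E[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad F_n=nS_n+\lambda\log n+O_p(\log\log n),\tag{1}$$
where $S_n$ is the empirical entropy and $\lambda$ is a real log canonical threshold (RLCT). Hayashi and Watanabe [9] bounded the RLCT of LDA. Hayashi [7] determined it for positive bounded priors, by a reduction to Aoyagi and Watanabe's theorem on matrix factorization [1]. For $M$ vocabulary items and $N$ documents with $|M-N|>H-H_0$, his value is
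$$\lambda=\tfrac12\{H_0M+(H_0-1)N+(H-H_0)\min(M,N)-HH_0\}.\tag{2}$$

However, (1) concerns a fixed model and does not say how large $n$ must be. Its derivation approximates the whole $M\times N$ table of counts by a Gaussian array. LDA is used when $n$ is far smaller than $MN$, so that almost all counts are zero. Hayashi observed that (2) matched simulations at a sample size which he did not consider asymptotic [7, Section 4]. This raises the question of whether (2) describes large sparse corpora.

Several lines of research are related to this question. Wang and Yang [16] derived risk upper bounds from RLCTs, and Muta and Imaizumi [10] studied a complexity measure for high-dimensional singular models. Hayashi, Maeda and Esaki [8] bounded the RLCT of non-negative matrix factorization in fixed dimension, including gamma priors. Nakajima et al. [11] analyzed the variational approximation of LDA. Exact high-dimensional errors of mismatched posterior means are known for Gaussian noise and rotation-invariant priors [12, 13], where spherical integrals apply. For general product priors, even the rank-one free energy is given by a Parisi-type spin glass formula [6]. To our knowledge, none of these results determines the generalization error of overfitted LDA in growing dimension.

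In this paper, we prove that the learning curve $\lambda/n$ is exact as soon as $n\gg M+N$. The proof uses neither a Gaussian approximation of the counts nor an evaluation of a spin glass free energy. Section 2 describes the framework and a finite-sample identity. Section 3 states the Main Theorem. Section 4 discusses its consequences and limits. The proof is in the Appendix.

## 2. Framework of Bayesian Inference and a Finite-Sample Identity

Let $X_1,\ldots,X_n$ be independent draws from a positive distribution $q$ on a finite set, with entropy $S$. Let $p(x|w)$ be a model and $\varphi$ a prior. We write $\langle\cdot\rangle_n$ for the posterior mean and $\mathbb E$ for the expectation over datasets. The predictive distribution, the generalization error and the free energy are
$$p^*(x)=\langle p(x|w)\rangle_n,\qquad G_n=\sum_xq(x)\log\frac{q(x)}{p^*(x)},\qquad F_n=-\log\int\prod_{l=1}^np(X_l|w)\,\varphi(dw).$$
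They are related by
$$\mathbb E[F_n]=nS+\sum_{m=0}^{n-1}\mathbb E[G_m].\tag{3}$$
The same holds for conditional models, with the conditional entropy as $S$.

Put $\rho_w=p(\cdot|w)/q$ and $\bar\rho=\langle\rho_w\rangle_{n-1}$.

**Proposition 2.1.** *If $\int g_w\,dq=0$ for every $w$ and $g_w/\rho_w$ is bounded, then*
$$\mathbb E\Big\langle-\sum_{l=1}^n\frac{g_w(X_l)}{\rho_w(X_l)}\Big\rangle_n=n\,\mathbb E\int\langle g_w\rangle_{n-1}\Big(1-\frac1{\bar\rho}\Big)dq.$$

*Proof.* By Bayes' rule, $\langle g_w(X_n)/\rho_w(X_n)\rangle_n=\langle g_w(X_n)\rangle_{n-1}/\bar\rho(X_n)$. Integrate over $X_n$, and use exchangeability and $\int g_w\,dq=0$. ∎

This is the leave-one-out computation familiar from cross-validation [18]. The following heuristic explains how we use it. For $g_w=\rho_w-1$, the right side is $n$ times an expected $\chi^2$-divergence, which is close to $2n\mathbb E[G_{n-1}]$. The left side is minus the expected derivative of the log marginal likelihood under the dilation $p\mapsto q+t(p-q)$. If a change of parameters with Jacobian $t^{2\lambda}$ realizes this dilation, then the left side is $2\lambda$. This is a finite-sample counterpart of Watanabe's partial integration on the resolved parameter space [17]. The main work is to construct such a change of parameters within the simplex constraints, with errors that are small compared with the dimension.

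## 3. Main Theorem

**Definition 3.1 (LDA).** Let $A$ and $B$ be $M\times H$ and $H\times N$ matrices whose columns are probability vectors. The model for word $i$ in document $j$ is $p(i|j,A,B)=(AB)_{ij}$. The data are $n$ independent pairs $(i,j)$ drawn from $q(i,j)=q'(j)(A_0B_0)_{ij}$, where $(A_0,B_0)$ has $H_0\le H$ topics. As in [7],
$$G_n=\sum_{i,j}q(i,j)\log\frac{q(i|j)}{p^*(i|j)}.$$

Let $\varphi_{\alpha,\beta}$ be the prior under which all columns are independent and symmetric Dirichlet, with parameter $\beta>0$ for $A$ and $\alpha>0$ for $B$. Fix $\kappa\in(0,1)$. We allow any prior with $\kappa\le\varphi/\varphi_{\alpha,\beta}\le1/\kappa$. Positive bounded priors correspond to $\alpha=\beta=1$. We put
$$D=M+N,\qquad\bar\alpha=\min(\alpha,1),\qquad\bar\beta=\min(\beta,1).$$

The true distribution changes with $M$ and $N$, so the full-rank assumption of [7] needs a quantitative replacement.

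**Definition 3.2 (Well-Spread Family).** Let $\mathcal C\subset\mathbb R^{H_0}$ be a cone with non-empty interior, generated by finitely many unit vectors with positive entries. A finite family of vectors in $\mathcal C$ is *well spread* if their norms lie in $[\kappa,1/\kappa]$ and the following hold for all $\tau\in[D^{-\kappa},1]$.

- **(S1)** For each generator, a fraction at least $\kappa\tau^{1/\kappa}$ of the vectors have direction within distance $\tau$ of it.
- **(S2)** For each hyperplane through the origin, a fraction at most $\tau^\kappa/\kappa$ of the vectors lie within distance $\tau$ of it.

We assume that
$$Q_{ij}:=MN\,q(i,j)=\xi_i\zeta_j,\tag{4}$$
where the row vectors $\xi_i$ are well spread in a cone $\mathcal C$ and the column vectors $\zeta_j$ are well spread in a cone $\mathcal C'$. In particular, $Q_{ij}\asymp1$. Condition (S1) excludes isolated outliers, and (S2) excludes concentration on hyperplanes.

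**Example 3.1.** Let $q'$ be uniform, and draw the columns of $B_0$ independently from any fixed Dirichlet distribution. Obtain $A_0$ by normalizing the columns of a matrix of independent uniform variables on an interval $[u,v]\subset(0,\infty)$. The two cones are the cone over $[u,v]^{H_0}$ and the orthant. Inserting $g^{-1}g$ between the factors, with $g=I+x\mathbf 1\mathbf 1^\top$ and small $x>0$, makes all generators positive. By the Vapnik–Chervonenkis inequality, (4) holds for small $\kappa$ with probability tending to one.

**Theorem 3.1 (Main Theorem).** *Assume (4), $\min(M,N)\ge\kappa D$, and one of the following:*

1. *$\bar\alpha N\le\bar\beta M-\kappa D$;*
2. *$\beta\ge1$ and $M\le\bar\alpha N-\kappa D$;*
3. *$H=H_0$.*

*Put*
$$\lambda^*=\tfrac12\{H_0M+(H_0-1)N+(H-H_0)\min(M,N,\alpha N)\}.$$
*There are $c_*,C_*>0$, depending only on $H,\alpha,\beta,\kappa,\mathcal C,\mathcal C'$, such that for every $n$ with $D\le n\le\exp(D^{c_*})$,*
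$$\left|\frac{n\,\mathbb E[G_n]}{\lambda^*}-1\right|\le C_*\left\{\Big(\frac Dn\Big)^{c_*}+D^{-c_*}\right\}.$$

For $\beta\ge1$, the first two cases cover every $\alpha>0$ and every fixed ratio $M/N\ne\bar\alpha$. For $\alpha=\beta=1$, the coefficient $\lambda^*$ differs from (2) only by the bounded term $HH_0/2$.

We also record an elementary bound. Under $\varphi_{\alpha,\beta}$ and given the topic assignments, $A$ is independent of $B$, and each entry of $A$ has posterior mean at least $\beta/(n+M\beta)$. Hence, for all $n$,
$$p^*(i|j)\ge\frac{\kappa^2\beta}{n+M\beta},\qquad G_n\le\log\Big(1+\frac nD\Big)+C.\tag{5}$$

**Corollary 3.2.** *Under the same assumptions, for $D\le n\le\exp(D^{c_*})$,*
$$\mathbb E[F_n]=nS+\lambda^*\log\frac n{M+N}+O(M+N).$$
*On the other hand, $n\mathbb E[G_n]/\lambda^*\to0$ if $n/D\to0$. Thus the order $M+N$ of the sample size cannot be lowered.*

*Proof.* In (3), use (5) for $m<D$ and the Main Theorem for $m\ge D$. The errors sum to $O(D+D^{1-c_*}\log n)=O(D)$. The second claim follows from (5). ∎

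*Sketch of Proof of Main Theorem.* First, volume estimates show that under the posterior one factor is close to a linear image of the corresponding true factor. Second, we move this linear image slightly, so that every word and document has an exact non-negative representation. We then dilate the residuals of almost all rows and columns and replace the remaining ones. Third, a goodness-of-fit test shows that the replaced rows and columns carry a negligible part of the error. Lastly, Proposition 2.1 converts the Jacobian of the dilation into the generalization error.

## 4. Discussion and Conclusion

We proved that the learning curve given by the RLCT of LDA holds far outside the limit in which it was derived. It suffices that the documents become long, at an arbitrarily slow rate. Meanwhile, the fraction of non-empty cells in the word–document table may tend to zero.

A surplus topic costs $\min(M,N,\alpha N)/(2n)$ to leading order, whereas parameter counting predicts $(M+N)/(2n)$. Hayashi [7] asked how Dirichlet priors affect this cost. In our regime, lowering $\alpha$ has no first-order effect until $\alpha N<\min(M,N)$. Below that point the surplus topics are emptied (Lemma A.2) and the cost is proportional to $\alpha$. This parallels Rousseau and Mengersen's result for overfitted mixtures [14].

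The two formulas in (1) behave differently in high dimension. The first remains valid, while the second overstates the expected free energy by $\lambda^*\log D$. For $n=D^{3/2}$, the penalty $\lambda^*\log n$ is three times too large. Corollary 3.2 therefore suggests using $\log(n/D)$ when a criterion such as sBIC [4] is applied to a large corpus.

The theorem has limits. The number of topics is fixed, $M$ and $N$ are comparable, and all word probabilities have order $1/M$. For $H>H_0$, we have not treated the window $\bar\alpha N\approx\bar\beta M$, nor the region where $\beta<1$ and $\beta M<\bar\alpha N$. The exponent $c_*$ has not been optimized, and we report no numerical experiment.

## Appendix A. Proof of Main Theorem

We first make the model symmetric and bound its likelihood. We then carry out the four steps of the sketch. Besides the Hoeffding and Bernstein inequalities [15], we use three standard facts.

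- *John's theorem.* Every norm on $\mathbb R^k$ is within a factor $\sqrt k$ of a Euclidean norm.
- *Auerbach's lemma.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- *The Łojasiewicz inequality* [3, Corollary 2.6.7]. If $f\ge0$ is continuous and semi-algebraic on a compact semi-algebraic set and has a zero, then $\operatorname{dist}(x,f^{-1}(0))\le Cf(x)^\gamma$ for some $C,\gamma>0$.

Comparing prior masses and tests with a lower bound on the marginal likelihood is a classical method; see [5].

### A.1 Preparations

Put
$$R=H_0,\quad L=n/D,\quad T=\min(L,D),\quad\epsilon=\sqrt{(\log L)/L},\quad\eta=T^{-\delta},$$
where $\delta\in(0,\kappa/10)$ is fixed in A.4. By (5), we may assume that $T$ is large.

The constants $c,C$ depend only on the quantities listed in the Main Theorem and may change from line to line. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le C(\log L)^Cy$. We choose $c_*$ last, so small that every such logarithmic factor below is at most $\eta^{-1/100}$.

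The symbol $\operatorname{av}$ denotes an arithmetic mean, $|\cdot|$ is the Euclidean norm, and $\|\Delta\|_p^p=\operatorname{av}|\Delta_{ij}|^p$. Let $\psi(x)=\sqrt{1+x^2}-1$, and let $\Psi$ be the mean of $\psi$ over the entries of a vector or matrix. The function $\psi$ is convex and 1-Lipschitz. It satisfies $\psi(x)\asymp\min(x^2,|x|)$, and $\psi(tx)\le t^2\psi(x)$ for $t\ge1$. Also $(\sqrt x-\sqrt{Q_{ij}})^2\asymp\psi(x-Q_{ij})$ for $x\ge0$.

**A symmetric model.** Let the model also estimate the document probabilities $p'(j)$, with an independent symmetric Dirichlet prior of parameter $H\alpha$. The posterior and the predictive distribution factorize. Hence the joint model has generalization error
$$G_n^+=G_n+\sum_jq'(j)\{z_j-\log(1+z_j)\},\qquad1+z_j=\frac{n_j+H\alpha}{q'(j)(n+NH\alpha)},$$
where $n_j$ is the length of document $j$. Binomial estimates give
$$\mathbb Ez_j^2=\frac{1-q'(j)}{nq'(j)}+O(L^{-2}),\quad\mathbb E|z_j|^3=O(L^{-3/2}),\quad\mathbb P(z_j<-\tfrac12)\le e^{-cL},\quad1+z_j\ge\frac cL.$$
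Thus $\mathbb E[G_n^+-G_n]=(N-1)/(2n)+O(L^{-3/2})$. Put $\Lambda=\lambda^*+N/2$. After a shift of $n$ by one, it suffices to prove
$$n\,\mathbb E[G^+_{n-1}]=\Lambda+\tilde O(\eta^{1/12}D).\tag{A.1}$$

Replace $a_{ik}$ by $Ma_{ik}$ and $b_{kj}$ by $Np'(j)b_{kj}$. The parameter set $W$ now consists of the non-negative pairs $w=(A,B)$ with $\operatorname{av}_ia_{ik}=1$ and $\sum_{k,j}b_{kj}=N$. From now on, $\varphi$ is the joint prior, $a_i$ is the $i$-th row of $A$, $b_j$ is the $j$-th column of $B$, and $\Delta_w=AB-Q$.

Let $d\nu=\prod a_{ik}^{\beta-1}\prod b_{kj}^{\alpha-1}\,dA\,dB$ on all positive pairs. Such a pair can be written uniquely as
$$\big(A\operatorname{diag}(s_1,\ldots,s_H),\ s_0\operatorname{diag}(s_1,\ldots,s_H)^{-1}B\big),\qquad w=(A,B)\in W.$$
Its product is $s_0AB$. By the aggregation property of Dirichlet distributions and Stirling's formula,
$$d\nu\asymp\Upsilon\,\varphi(dw)\,s_0^{\alpha HN-1}\prod_{k=1}^Hs_k^{\beta M-\alpha N-1}\,ds,\qquad\Upsilon=e^{O(D)}.\tag{A.2}$$

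The *thickening* of $U\subset W$ is the set where $w\in U$ and $|s_k-1|\le1/n$ for $0\le k\le H$. On it, $d\nu\asymp\Upsilon\varphi(dw)ds$. Thickening changes the entries by a relative amount $O(\epsilon^2)$, which affects only the constants in our estimates.

In case 2 of the Main Theorem we transpose, exchanging $(A,M,\beta,\xi)$ with $(B,N,\alpha,\zeta)$. The normalization of $W$ is the only asymmetry. Apart from (A.2), we use two facts about it, and both survive transposition. First, $\|A\|_1,\|B\|_1\le1$ on $W$. Second, a pair within a small $\|\cdot\|_1$-distance $x$ of $W$ has all $s_k=1+O(x)$. We may therefore assume
$$2\Lambda=R(M+N)+(H-R)\bar\alpha N,\qquad\text{and}\qquad H=R\ \text{ or }\ \bar\beta M-\bar\alpha N\ge\kappa D.\tag{A.3}$$
If now $\alpha<1$, no transposition has taken place.

**Poissonization.** Let the counts $Y_{ij}$ be independent Poisson variables with means $nQ_{ij}/(MN)$. Put
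$$\ell(\Delta)=\prod_{i,j}\Big(1+\frac{\Delta_{ij}}{Q_{ij}}\Big)^{Y_{ij}}e^{-n\Delta_{ij}/(MN)},\qquad Z=\int\ell(\Delta_w)\,\varphi(dw).$$
Conditioning on $\sum Y_{ij}=n$ recovers the original experiment, and multiplies probabilities by at most $C\sqrt n$.

An event is *likely* if it fails with Poisson probability $O(e^{-\eta D})$. A possibly random set $U\subset W$ is *negligible* if, on a likely event, $\int_U\ell(\Delta_w)\varphi(dw)\le Ce^{-\eta D}Z$ whenever $\sum Y_{ij}=n$. In the original experiment, a negligible set has expected posterior mass at most $n^{-10}$.

### A.2 Bounds on the likelihood

**Lemma A.1.** *The following hold on a likely event.*

*(a) For all $w\in W$, $\log\ell(\Delta_w)\le-cn\Psi(\Delta_w)+Cn\epsilon^2$.*

*(b) For all $\Delta,\Delta'$ of rank at most $2H$ with entries bounded in absolute value by $\frac12\min Q_{ij}$,*
$$|\log\ell(\Delta)-\log\ell(\Delta')|\le Cn\|\Delta-\Delta'\|_2(\|\Delta\|_2+\|\Delta'\|_2+\epsilon)+Cn\epsilon^2(\|\Delta-\Delta'\|_\infty+L^{-1}),$$
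*and $\sum Y_{ij}\Delta_{ij}^2\le Cn(\|\Delta\|_2^2+\epsilon^2)$.*

*(c) $Z\ge(\log L)^{-CD}\epsilon^{2\Lambda}$.*

*Proof.* Note that $n\epsilon^2=D\log L$.

(a) Round the entries of $A$ and $B$ up to multiples of $1/L$. There are at most $(CL)^{HD}$ results. The rounded product $P^+$ satisfies $P^+\ge AB$ and $\|P^+-AB\|_1\le C/L$. Hence $\ell(\Delta_w)\le e^{CD}\ell(P^+-Q)$. Moreover,
$$\mathbb E\sqrt{\ell(P^+-Q)}=\exp\{-\tfrac n2\operatorname{av}(\sqrt{P^+}-\sqrt Q)^2\}.$$
Markov's inequality, a union bound and the Lipschitz property of $\psi$ give (a).

(b) A matrix of rank $k$ with entries in $[-1,1]$ is a product of $M\times k$ and $k\times N$ matrices with entries in $[-1,1]$. To see this, expand its rows in $k$ rows that span the largest volume. Hence the class has an $L^{-2}$-net in $\|\cdot\|_\infty$ of size $L^{CD}$.

By Bernstein's inequality, it is likely that
$$\Big|\sum(Y_{ij}-\mathbb EY_{ij})f_{ij}\Big|\le C(n\epsilon\|f\|_2+n\epsilon^2\|f\|_\infty)$$
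for all arrays $f=\log\{(Q+\Delta)/(Q+\Delta')\}$ and $f=\Delta^2$ formed entrywise from the net. The expectation of $\log\ell(\Delta)$ is $n\operatorname{av}\{Q\log(1+\Delta/Q)-\Delta\}$, and the derivative of each term in braces is $O(|\Delta_{ij}|)$. This proves (b) on the net. On the likely event $\sum Y_{ij}\le2n$, leaving the net costs $O(nL^{-2})$.

(c) Let $r=\epsilon/\log L$. Take $b_{kj}\in\zeta_{kj}+[0,r]$ for $k\le R$ and $a_{ik}\in\xi_{ik}+[0,r]$ for $k<R$. For $k>R$, take $a_{ik}\in[c_1,2c_1]$ with a small constant $c_1$.

- If $\alpha\ge1$, take $\sum_{k\ge R}a_{ik}\in\xi_{iR}+[0,r]$, and $b_{kj}\in\zeta_{Rj}+[0,r]$ for $k>R$.
- If $\alpha<1$, take $a_{iR}\in\xi_{iR}+[0,r]$, and $b_{kj}\in[0,r]$ for $k>R$.

This set has $\nu$-measure at least $c^Dr^{2\Lambda}$. On it all $s_k\asymp1$, $s_0=1+O(r)$ and $\|\Delta_w\|_\infty\le Cr$. By (b), $\ell(\Delta_w)\ge e^{-CD}$ there. Now apply (A.2). ∎

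By (a) and (c), the set $\{\Psi(\Delta_w)>C\epsilon^2\}$ is negligible for large $C$. Since $\mathbb E\ell(\Delta_w)=1$, so is every non-random set of prior mass at most $(\log L)^{-C'D}\epsilon^{2\Lambda}$, for large $C'$.

### A.3 The shape of the posterior

**Lemma A.2.** *There is a non-random set $W_0$ with negligible complement such that every $w\in W_0$ has the following properties. First, $\Psi(\Delta_w)\le C\epsilon^2$. Second, there is an $H\times R$ matrix $\Theta$, from a fixed list of at most $L^C$ matrices of norm at most $C$, such that*
$$u_i=a_i\Theta-\xi_i,\qquad v_j=b_j-\Theta\zeta_j$$
*satisfy*
$$\operatorname{av}_i\psi(|u_i|+\epsilon|a_i|)+\operatorname{av}_j\psi(|v_j|)\lesssim\epsilon^2.\tag{A.4}$$
*Third, if $\alpha<1$, then $H-R$ rows of $\Theta$ vanish and the others have norm at least $c$.*

We denote the rows of $\Theta$ by $\theta_k$. Note that
$$\Delta_{ij}=u_i\zeta_j+a_iv_j.\tag{A.5}$$

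Call $\xi$ *$\tau$-generic* if it has distance at least $\tau$ from every subspace spanned by fewer than $R$ rows of $\Theta$. If $\xi$ is $\tau$-generic and $|a\Theta-\xi|\le\tau/2$, there is a set $E$ of $R$ indices with
$$|\det(a_k\theta_k)_{k\in E}|\ge(\tau/2H)^R.\tag{A.6}$$
Indeed, while fewer than $R$ vectors have been chosen, $a\Theta$ has distance at least $\tau/2$ from their span. Hence some $a_k\theta_k$ has distance at least $\tau/(2H)$ from it.

*Proof of Lemma A.2.* We may assume $\Psi(\Delta_w)\le C\epsilon^2$. Then $\|\Delta_w\|_1\le C\epsilon$ by Jensen's inequality.

*Step 1: auxiliary matrices.* Put $x_i=(a_i,\xi_i)$ and $y_j=(b_j^\top,-\zeta_j^\top)^\top$, so that $\Delta_{ij}=x_iy_j$. By John's theorem, there are positive definite matrices $\Sigma,\Sigma'$ of order $H+R$ with
$$|\Sigma y|\asymp\operatorname{av}_i|x_iy|+\epsilon^2|y|,\qquad|x\Sigma'|\asymp\operatorname{av}_j|xy_j|+\epsilon^2|x|.$$
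Their eigenvalues lie in $[c\epsilon^2,C]$, so after rounding they belong to a list of size $L^C$. Testing these relations on the columns of $\Sigma^{-1}$ and on the rows of $\Sigma'^{-1}$ and $\Sigma$ gives
$$\operatorname{av}|x_i\Sigma^{-1}|\le C,\qquad\operatorname{av}|\Sigma'^{-1}y_j|\le C,\qquad|\Sigma\Sigma'|\le C\epsilon.$$

Let $e_k$ and $e'_k$ be their eigenvalues in decreasing order. The last bound implies $e_ke'_{H+R+1-k}\le C\epsilon$. By (S2), $\operatorname{av}|\xi_iz|\ge c|z|$, and likewise for $\zeta$. Hence $e_R,e'_R\ge c$, and $e_k,e'_k\le C\epsilon$ for $k>H$. Therefore
$$d:=\epsilon^{-R}\det\Sigma\le C,\qquad dd'\le C\quad\text{for}\quad d':=\epsilon^{-H}\det\Sigma'.$$
If $H=R$, then also $d'\le C$.

Let $\Theta$ be the regression matrix $\operatorname{av}(b_j\zeta_j^\top)\{\operatorname{av}(\zeta_j\zeta_j^\top)\}^{-1}$, rounded to a grid of mesh $\epsilon$. With $f_i=\operatorname{av}_j|\Delta_{ij}|$, we have
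$$|\Theta|\le C,\qquad|u_i|\le C(f_i+\epsilon|a_i|),\qquad\operatorname{av}|u_i|\le C\epsilon.$$
For a unit vector $z$, it follows that $c\le\operatorname{av}|\xi_iz|\le C|\Theta z|+C\epsilon$. Thus the least singular value of $\Theta$ is at least $c$, and at least $R$ of its rows have norm at least $c$. Define $\tilde\Theta$ in the same way, by regressing $a_i$ on $\xi_i$.

*Step 2: volume.* Fix $(\Sigma,\Sigma',\Theta,\tilde\Theta)$ and put $h=\log L$. By Markov's inequality and (S2), for all but $CM/h$ indices $i$ the vector $\xi_i$ is $h^{-1/\kappa}$-generic and
$$|a_i|\le h,\qquad|u_i|\le h\epsilon,\qquad|x_i\Sigma^{-1}|\le h.$$
We claim that, for such an index, the admissible $a_i$ have measure $\lesssim\epsilon^Rd^{\bar\beta}$ under $\prod_ka_{ik}^{\beta-1}da_i$.

They lie in a slice of the ellipsoid $\{|x\Sigma^{-1}|\le h\}$, whose projection to the last $R$ coordinates contains a ball of radius $c$. Their Lebesgue measure is therefore $\lesssim\det\Sigma=\epsilon^Rd$. This settles the case $\beta\ge1$.

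For $\beta<1$, fix the set $E$ in (A.6). The coordinates in $E$ are $\gtrsim1$. Given the other coordinates, they range over a volume $\lesssim\epsilon^R$. The part where $\prod_{k\notin E}a_{ik}\le d$ therefore has measure $\lesssim\epsilon^Rd^\beta$; to see this, bound its indicator by $(d/\prod_{k\notin E}a_{ik})^{\beta-1/h}$ and integrate. On the remaining part the density is $\lesssim d^{\beta-1}$. The claim follows.

Symmetrically, all but $CN/h$ columns range over sets of measure $\lesssim\epsilon^R(\epsilon^{H-R}d')^{\bar\alpha}$.

The exceptional rows and columns can be chosen in at most $2^D$ ways. Their entries sum to at most $CD$, so they contribute measure at most $e^{CD}$. Inserting the factors above for them costs $L^{CD/h}=e^{CD}$. Apply these bounds to the thickening of the set with the given auxiliary matrices. By (A.2), the prior mass of that set is at most
$$h^{CD}\epsilon^{2\Lambda}\,d^{\bar\beta M}d'^{\bar\alpha N}=h^{CD}\epsilon^{2\Lambda}(dd')^{\bar\alpha N}d^{\bar\beta M-\bar\alpha N}.$$
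By (A.3), we have $d\gtrsim1$ and $d'\gtrsim1$ outside a negligible set. The first bound gives $e_H\gtrsim1$, and hence $e'_k\lesssim\epsilon$ for $k>R$. The second then gives $e'_{H+R}\gtrsim\epsilon$.

*Step 3: residuals.* From $e'_{H+R}\gtrsim\epsilon$ we get $\epsilon|a_i|\lesssim f_i$, and so $|u_i|\lesssim f_i$.

For a unit vector $v\in\mathbb R^H$, consider the $(R+1)$-dimensional space of $y=(y',z)$ with $y'+\Theta z\in\mathbb Rv$. On it, $x_iy=a_i(y'+\Theta z)-u_iz$. The min–max principle gives $e_H\le C(\operatorname{av}|a_iv|+\epsilon)$, so $\operatorname{av}|a_iv|\gtrsim1$. By (A.5), $|v_j|\lesssim\operatorname{av}_i|\Delta_{ij}|+\epsilon$. Jensen's inequality now yields (A.4).

*Step 4: the case $\alpha<1$.* All but $CN/h$ columns satisfy $|v_j|\lesssim\epsilon$ and $|\theta_k\zeta_j|\gtrsim|\theta_k|$ for every $k$. Such a column ranges over a set of measure $\lesssim\epsilon^H\Pi^{\alpha-1}$, where $\Pi=\prod_k(|\theta_k|+\epsilon)$. Repeating the count in Step 2 bounds the prior mass by
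$$h^{CD}\epsilon^{2\Lambda}(\Pi/\epsilon^{H-R})^{(\alpha-1)N}.$$
Thus $\Pi\lesssim\epsilon^{H-R}$ outside a negligible set. Since $R$ rows have norm at least $c$, the other rows have norm $\lesssim\epsilon$. Replacing them by zero preserves (A.4). ∎

### A.4 Dilation of the residuals

**Lemma A.3.** *To each $w\in W_0$ one can assign non-random sets $I$ of rows and $J$ of columns, with $|I|+|J|\le\eta^2D$, as follows. Let $\Delta_w^\circ$ be $\Delta_w$ with these rows and columns set to zero. Then $\|\Delta_w^\circ\|_\infty\le\sqrt\epsilon$. Moreover, on the event of Lemma A.1, if $\sum Y_{ij}=n$, then*
$$\int_{W_0}\ell(t\Delta_w^\circ)\,\varphi(dw)\le t^{-2\Lambda}e^{\eta D}Z\qquad\text{for all }t\in[\tfrac12,2].$$

*Proof.* We use a large constant $p$, depending only on $H$ and $\kappa$, and a much larger constant $K$. Put $\delta=\kappa/(10K^{H+1})$.

By the pigeonhole principle, there is $\sigma\in\{\eta^{K^m}:0\le m\le H\}$ such that no $|\theta_k|$ lies in $(\sigma^K,\sigma)$. Call topic $k$ *active* if $|\theta_k|\ge\sigma$, and *idle* otherwise. We have $\sigma^K\ge D^{-\kappa/10}$ and $\epsilon\le\sigma^{4K}$.

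*Step 1: an exactly feasible matrix.* We construct $\Theta'$ with $|\Theta'-\Theta|\le C\sigma^p$ such that, for **all** $i$ and $j$,
$$\Theta'\zeta_j\ge0,\qquad\xi_i=\hat a_i\Theta'\ \text{ for some }\hat a_i\ge0\text{ with }|\hat a_i|\le C/\sigma.\tag{A.7}$$

Let $\tau=\sigma^{\kappa K/2}$, and put $\omega_k=\theta_k/|\theta_k|$ for active $k$. Let $g$ be a generator of $\mathcal C$. By (S1), (A.4) and Markov's inequality, some $\xi_i$ has direction within $\tau$ of $g$ and satisfies $|a_i|+|u_i|/\epsilon\lesssim\sigma^{-K/2}$. Put $\pi_{gk}=a_{ik}|\theta_k|/|\xi_i|\ge0$. The idle topics contribute $\lesssim\sigma^{K/2}$ to $a_i\Theta$. Hence
$$\Big|\sum_{k\text{ active}}\pi_{gk}\omega_k-g\Big|\lesssim\tau.$$
Similarly, for each generator $g'$ of $\mathcal C'$, some $\zeta_j$ has direction within $\tau$ of $g'$ and satisfies $|v_j|\lesssim\epsilon\sigma^{-K/2}$. Since $b_j\ge0$, we get $\omega_kg'\ge-C\tau$.

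The generators $g'$ span $\mathbb R^R$, so $\omega_k\sum_{g'}g'\ge c$. Multiplying the preceding display by $\sum_{g'}g'$ shows that $\pi_{gk}\le C$.

On the compact set $\{0\le\pi_{gk}\le C,\ |\omega_k|=1\}$, consider the semi-algebraic function
$$\sum_g\Big|\sum_k\pi_{gk}\omega_k-g\Big|+\sum_{k,g'}\max(0,-\omega_kg').$$
It depends only on the cones and on the number of active topics. Its value at our point is $\lesssim\tau$, so for large $T$ it has a zero. By the Łojasiewicz inequality, there is a zero $(\pi',\omega')$ within distance $\tilde O(\tau^\gamma)$. This is at most $\sigma^p$ if $K$ is large.

Put $\theta'_k=|\theta_k|\omega'_k$ for active $k$. For idle $k$, put $\theta'_k=\sigma^p(1,\ldots,1)$ if $\alpha\ge1$, and $\theta'_k=\theta_k=0$ if $\alpha<1$. Each generator $g$ is a combination of the active $\theta'_k$ with coefficients $\pi'_{gk}/|\theta_k|\in[0,C/\sigma]$. This proves (A.7). We fix one such $\sigma$, $\Theta'$ and $(\hat a_i)$ for each $\Theta$ that occurs.

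*Step 2: the discarded rows and columns.* Keep row $i$ if $|a_i|\le\sigma^{-6}$, $|u_i|\le\epsilon\sigma^{-6}$ and $\xi_i$ is $\sigma^{6/\kappa}$-generic. Keep column $j$ if $|v_j|\le\epsilon\sigma^{-6}$ and $|\theta_k\zeta_j|\ge\sigma^{1+6/\kappa}$ for all active $k$. Let $I$ and $J$ consist of the others.

By (A.4) and (S2), $|I|+|J|\lesssim\sigma^6D$. By (A.5), $\|\Delta^\circ_w\|_\infty\le C\epsilon\sigma^{-12}\le\sqrt\epsilon$. Moreover, (A.4) gives
$$\sum_{i\notin I}(|u_i|^2+\epsilon^2|a_i|^2)+\sum_{j\notin J}|v_j|^2\lesssim\epsilon^2D,\qquad\sum_{i\in I}|a_i|+\sum_{j\in J}|b_j|\lesssim\sigma^3D.\tag{A.8}$$
For the second bound, use $|a_i|\le\sigma^{-3}+C\sigma^3\epsilon^{-2}\psi(\epsilon|a_i|)$ and $|b_j|\le C+|v_j|$.

*Step 3: the change of variables.* For a kept column, put
$$b'_j=\Theta'\zeta_j+tv_j.$$
This map has Jacobian $t^H$. For large $p$, each active coordinate changes by a factor $1+O(\sigma^3)$. Each idle coordinate increases if $\alpha\ge1$, and is multiplied by $t$ if $\alpha<1$. Thus the map preserves positivity and multiplies $\nu$ by at least $t^{R+(H-R)\bar\alpha}(1-C\sigma^3)$.

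For a kept row $a=a_i$, put
$$a'=a+r(a)\Gamma(a),$$
where
$$r(a)=\xi_i+t(a\Theta-\xi_i)-a\Theta',\qquad\Gamma(a)=\{\Theta'^\top\operatorname{diag}(a)\Theta'\}^{-1}\Theta'^\top\operatorname{diag}(a).$$
We study this map on the convex set $\{a\ge0:|a|\le2\sigma^{-6},\ |a\Theta-\xi_i|\le2\epsilon\sigma^{-6}\}$. In this step, $C_0$ denotes exponents that depend only on $H$ and $\kappa$.

By (A.6) and the Cauchy–Binet formula, the least eigenvalue of $\Theta^\top\operatorname{diag}(a)\Theta$ is at least $\sigma^{C_0}$. For large $p$, the same holds with $\Theta'$. Hence $\Gamma$ and its derivative are bounded by $\sigma^{-C_0}$. Also $|r(a)|\le C\sigma^{p-6}$. The $k$-th column of $\Gamma(a)$ contains the factor $a_k$, so
$$|a'_k-a_k|\le\sigma^{p-C_0}a_k.$$

Since $\Gamma\Theta'=I$, we have $a'\Theta'=\xi_i+tu_i$, and $\Theta'\Gamma$ is a projection of rank $R$. The derivative of the map is
$$I+(t-1)\Theta'\Gamma(a)+O(\sigma^{p-C_0}).$$
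Its main term has determinant $t^R$ and an inverse of norm at most $\sigma^{-C_0}$.

Two points with the same image are within $\sigma^{p-C_0}$ of each other. On the segment joining them, the derivative is within $\sigma^{p-C_0}$ of its main term at one endpoint. For large $p$, the two points must therefore coincide. Thus the map is injective, changes each coordinate by a factor $1+O(\sigma^3)$, and multiplies $\nu$ by $t^R(1+O(\sigma^3))$.

Finally, let the discarded rows and columns range over the boxes
$$a'_i\in\hat a_i+[\epsilon,2\epsilon]^H,\qquad b'_j\in\Theta'\zeta_j+[\epsilon,2\epsilon]^H.$$
They are positive by (A.7).

*Step 4: comparison of likelihoods.* Put $\Delta'=A'B'-Q$. As in (A.5), $\Delta'_{ij}=u'_i\zeta_j+a'_iv'_j$, where the residuals are now taken with respect to $\Theta'$. On the kept block,
$$\Delta'_{ij}=t\Delta_{ij}+t(a'_i-a_i)v_j.$$
For discarded indices, $|u'_i|,|v'_j|\le C\epsilon$ and $|a'_i|\le C/\sigma$. By (A.8) and $|I|+|J|\lesssim\sigma^6D$,
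$$\|\Delta'-t\Delta_w^\circ\|_2\lesssim\sigma^2\epsilon,\qquad\|\Delta'\|_\infty\le\sqrt\epsilon.$$
Both matrices have rank at most $2H$, and $\|\Delta_w^\circ\|_2\le C\epsilon$. Lemma A.1(b) gives
$$|\log\ell(\Delta')-\log\ell(t\Delta_w^\circ)|\lesssim\sigma^2D.\tag{A.9}$$
Also, $(A',B')$ is within $\|\cdot\|_1$-distance $\tilde O(\sigma^3)$ of $w$.

*Step 5: integration.* Partition $W_0$ according to $(\Theta,I,J)$. There are at most $\exp\{\tilde O(\eta^2)D\}$ cells. Let $\tilde U$ be the thickening of a cell $U$. Steps 3 and 4 apply on $\tilde U$ with the same $\Theta,I,J$. Let $U'$ be the image of the kept coordinates of $\tilde U$, times the boxes.

There are $\tilde O(\sigma^6D)$ discarded coordinates, with sum at most $CD$. Hence each fiber of $\tilde U$ over the kept coordinates has measure at most $\exp\{\tilde O(\sigma^6)D\}$. The product of the boxes has measure at least $\exp\{-\tilde O(\sigma^6)D\}$. By Step 3, (A.3) and (A.9),
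$$\int_{\tilde U}\ell(t\Delta_w^\circ)\,d\nu\le t^{-2\Lambda}e^{\tilde O(\sigma^2)D}\int_{U'}\ell(\Delta')\,d\nu.$$

On $U'$, all $s_k=1+\tilde O(\sigma^3)$. Let $w'$ be the normalization of $(A',B')$. Since $\sum Y_{ij}=n$,
$$\ell(\Delta')=\ell(\Delta_{w'})\,s_0^ne^{-n(s_0-1)}\le\ell(\Delta_{w'}).$$
Applying (A.2) on both sides, we obtain
$$\int_U\ell(t\Delta_w^\circ)\,\varphi(dw)\le Cn^{H+1}t^{-2\Lambda}e^{\tilde O(\sigma^2)D}Z.$$
Since $\sigma\le\eta$ and $\log n\le\eta^2D$, summing over the cells proves the lemma. ∎

### A.5 The discarded part is small

The posterior could still concentrate its error on the few discarded rows and columns. We exclude this with a test that also works for small counts.

**Lemma A.4.** *Consider at most $D$ independent Poisson variables. For a mean vector $\mu$ and $0<\vartheta\le1$, there is an event $\Omega$ with $\mathbb P_\mu(\Omega^c)\le Ce^{-c\vartheta^4D}$ such that*
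$$\mathbb P_{\mu'}(\Omega)\le Ce^{-c\vartheta^4D}\qquad\text{whenever}\quad\sum_i\big(\sqrt{\mu'_i}-\sqrt{\mu_i}\big)^2\ge\vartheta D.$$

*Proof.* Split each count at random into two independent Poisson halves $Y_i^{(1)},Y_i^{(2)}$. Let $m(x)=\mathbb E\sqrt Y$, where $Y$ is Poisson with mean $x/2$. By Jensen's inequality,
$$m'(x)=\tfrac12\mathbb E\big(\sqrt{Y+1}-\sqrt Y\big)\ge\tfrac14(1+x/2)^{-1/2}.$$
Put $d_i=m(\mu'_i)-m(\mu_i)$ and $h_i=(\sqrt{\mu'_i}-\sqrt{\mu_i})^2$. Then
$$d_i^2\ge\frac{c(\mu'_i-\mu_i)^2}{1+\mu_i+\mu'_i}\ge\frac{ch_i^2}{1+h_i}\ge c\psi(h_i).$$
By convexity, $\sum d_i^2\ge c_1\vartheta^2D$ under every alternative.

The statistic
$$\mathcal T=\sum_i\Big\{\sqrt{Y_i^{(1)}}-m(\mu_i)\Big\}\Big\{\sqrt{Y_i^{(2)}}-m(\mu_i)\Big\}$$
has mean $\sum d_i^2$, which is zero under $\mu$. For any Poisson variable, Chernoff's bound gives $\mathbb P(|\sqrt Y-\sqrt{\mathbb EY}|\ge x)\le2e^{-x^2}$. Hence $\mathcal T-\mathbb E\mathcal T$ is a sub-Gaussian linear term with variance proxy $C\sum d_i^2$, plus a sum of at most $D$ independent centered sub-exponential products.

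By the Hoeffding and Bernstein inequalities, accepting when $\mathcal T\le c_1\vartheta^2D/2$ has the required error probabilities. Let $\Omega$ be the event that the conditional probability of acceptance, given the original counts, is at least $1/2$. This at most doubles the errors. ∎

Define
$$V_w=-\frac d{dt}\log\ell(t\Delta_w^\circ)\Big|_{t=1},\qquad W_1=\{w\in W_0:\ n\Psi(\Delta_w-\Delta_w^\circ)\le\eta^{1/6}D\}.$$

**Lemma A.5.** *The sets $\{w\in W_0:|V_w-2\Lambda|>\eta^{1/4}D\}$ and $W\setminus W_1$ are negligible.*

*Proof.* Fix $(I,J)$ and consider the parameters with these discarded sets. We have $\ell(\Delta_w)=\ell(\Delta_w^\circ)\ell(\Delta_w-\Delta_w^\circ)$. The second factor is the likelihood ratio of the counts outside the kept block.

Let $U$ be a set of such parameters determined by the counts inside the block. Let $\Omega$ be an event determined by the counts outside it. Condition on the inside counts and apply Markov's inequality. With probability at least $1-e^{-2\eta D}$,
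$$\mathbf 1_\Omega\int_U\ell(\Delta_w)\,\varphi(dw)\le e^{2\eta D}\sup_{w\in U}\mathbb P_w(\Omega)\int_U\ell(\Delta_w^\circ)\,\varphi(dw).\tag{A.10}$$
Our uses of (A.10) are indexed by $(I,J)$ and a subset of $I$ or $J$. There are at most $e^{\eta D}$ choices, so they all hold on a likely event.

*The first set.* By Lemma A.1(b), the second derivative of $\log\ell(t\Delta_w^\circ)$ is $O(D\log L)$ for $t\in[\frac12,2]$. Lemma A.3 with $t=1\pm\sqrt\eta$ therefore gives
$$\int_{W_0}\ell(\Delta_w^\circ)\,e^{\mp\sqrt\eta(V_w-2\Lambda)}\varphi(dw)\le e^{C\eta D\log L}Z.$$
So the integral of $\ell(\Delta_w^\circ)$ over the first set is at most $2e^{-\eta^{3/4}D/2}Z$. The variable $V_w$ depends only on the inside counts. Hence (A.10), with $\Omega$ the whole space, proves that this set is negligible.

*The second set.* Let $w\in W_0\setminus W_1$, and let $\Psi_j$ be the value of $\Psi$ on the $j$-th column of $\Delta_w$. Either the discarded columns or the discarded rows carry half of the loss. The argument is the same in both cases, so suppose that $\sum_{j\in J}\Psi_j\ge\eta^{1/6}N/(2L)$. We claim that there is $J'\subset J$ whose average column $\bar\Delta$ satisfies
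$$|J'|\,\Psi(\bar\Delta)\gtrsim\eta^{1/6}N/L.\tag{A.11}$$

The columns with $\Psi_j\le1/L$ contribute at most $\eta^2D/L$ and can be ignored. Divide the others into the class $\Psi_j\ge4\max Q$ and $O(\log L)$ classes of the form $u<\Psi_j\le2u$. One class carries a share $\gtrsim1$ of the sum.

In the first class, $\Delta_w\ge-Q$ implies $\operatorname{av}_i\Delta_{ij}\ge\Psi_j/2\ge2$. By Jensen's inequality, the whole class satisfies (A.11).

In a dyadic class, use the norm with unit ball $\{\Psi\le u\}$ on the column space, which has dimension at most $2H$. Each column of the class has norm greater than one. In an Auerbach basis, it therefore has a coordinate of absolute value greater than $1/(2H)$. A fraction at least $1/(4H)$ of the class shares this coordinate and its sign. Let $J'$ consist of these columns. Their average has norm greater than $1/(2H)$, so $\Psi(\bar\Delta)\ge u/(4H^2)$. This proves (A.11).

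The counts $\sum_{j\in J'}Y_{ij}$, $1\le i\le M$, are independent and Poisson. Let $\mu$ and $\mu'$ be their means under the truth and under $w$. By (A.11),
$$\sum_i\big(\sqrt{\mu'_i}-\sqrt{\mu_i}\big)^2\asymp\frac{n|J'|}N\Psi(\bar\Delta),$$
and this sum is at least $\eta^{1/5}D$. Take $\Omega$ from Lemma A.4 with $\vartheta=\eta^{1/5}$. It is likely that all these events occur, because $\eta^{4/5}\gg\eta$.

Partition $W_0\setminus W_1$ according to $(I,J)$ and the chosen subset. By (A.10) and Lemma A.3 with $t=1$,
$$\int_{W_0\setminus W_1}\ell(\Delta_w)\,\varphi(dw)\le Ce^{3\eta D-c\eta^{4/5}D}Z.\qquad∎$$

### A.6 Completion of the proof

We return to $n$ observations from the joint model, so that $\rho_w=1+\Delta_w/Q$. Put $f_w=\Delta_w^\circ/Q$ on $W_1$ and $f_w=0$ elsewhere, and let $m_w=\int f_w\,dq$. Since $\operatorname{av}\Delta_w=0$, on $W_1$ we have
$$|m_w|\le\|\Delta_w-\Delta_w^\circ\|_1\le C\eta^{1/12}\epsilon.$$

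Apply Proposition 2.1 to $g_w=f_w-m_w\rho_w$. The sum on its left side equals $V_w$ on $W_1$, vanishes elsewhere, and is at most $n$ in absolute value. By Lemma A.5,
$$n\,\mathbb E\int\langle f_w-m_w\rho_w\rangle_{n-1}\frac z{\bar\rho}\,dq=2\Lambda+O(\eta^{1/4}D),\qquad z:=\bar\rho-1.\tag{A.12}$$

The set $W_1$ is non-random and $\bar\rho\le CMN$. Hence Bayes' rule gives
$$\mathbb E\langle\mathbf 1_{W\setminus W_1}\rangle_{n-1}\le CMN\,\mathbb E\langle\mathbf 1_{W\setminus W_1}\rangle_n\le n^{-7}.$$
Put $\bar f=\langle f_w\rangle_{n-1}$ and $r=z-\bar f$. Since $\int\psi(\rho_w-1)dq\le2$ for every $w$, Jensen's inequality yields
$$\mathbb E\int\{\psi(z)+\bar f^2\}\,dq\le C\epsilon^2,\qquad\mathbb E\int\psi(r)\,dq\le C\eta^{1/6}\epsilon^2.\tag{A.13}$$
The term containing $m_w$ in (A.12) is therefore at most $n\sup_w|m_w|\,\mathbb E\int|z|dq\lesssim\eta^{1/12}D$.

We have $|\bar f|\le C\sqrt\epsilon\min(1,\bar\rho)$. Also $\bar\rho\ge cL^{-2}$, by (5) and the bound on $1+z_j$ in A.1. These facts imply the pointwise inequality
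$$\Big|\frac{\bar fz}{\bar\rho}-2(z-\log\bar\rho)\Big|\le C\Big\{\sqrt\epsilon\,\bar f^2+|\bar f|\sqrt{\psi(r)}+\psi(r)\log L\Big\}.$$
Indeed, if $|r|\le1/4$, Taylor expansion shows that the difference is $-rz+O(|\bar f|z^2+|z|^3)$. If $|r|>1/4$, both terms on the left are $O(|r|\log L)$.

By (A.13) and the Cauchy–Schwarz inequality, the right side has expected integral $\lesssim\eta^{1/12}\epsilon^2$. Finally, $\int(z-\log\bar\rho)\,dq=G^+_{n-1}$. Thus (A.12) becomes
$$2n\,\mathbb E[G^+_{n-1}]=2\Lambda+\tilde O(\eta^{1/12}D).$$
This is (A.1), and the Main Theorem follows. ∎

## References

1. M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18(7):924–933, 2005.
2. D. M. Blei, A. Y. Ng, and M. I. Jordan. Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022, 2003.
3. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
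4. M. Drton and M. Plummer. A Bayesian information criterion for singular models. *Journal of the Royal Statistical Society Series B*, 79:323–380, 2017.
5. S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28(2):500–531, 2000.
6. A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283, 2023.
7. N. Hayashi. The exact asymptotic form of Bayesian generalization error in latent Dirichlet allocation. arXiv:2008.01304, 2020.
8. N. Hayashi, Y. Maeda, and Y. Esaki. Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043, 2026.
9. N. Hayashi and S. Watanabe. Asymptotic Bayesian generalization error in latent Dirichlet allocation and stochastic matrix factorization. *SN Computer Science*, 1(2):1–22, 2020.
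10. A. Muta and M. Imaizumi. Singularity-induced local complexity for high-dimensional learning models. arXiv:2611.02428, 2026.
11. S. Nakajima, I. Sato, M. Sugiyama, K. Watanabe, and H. Kobayashi. Analysis of variational Bayesian latent Dirichlet allocation: weaker sparsity than MAP. *Advances in Neural Information Processing Systems*, 27, 2014.
12. P. Niu, Y. Liu, T. Fu, J. Fan, C. Deng, and Z. Huang. The role of rank in mismatched low-rank symmetric matrix estimation. arXiv:2507.12019, 2025.
13. F. Pourkamali and N. Macris. Mismatched estimation of rank-one symmetric matrices under Gaussian noise. arXiv:2107.08927, 2021.
14. J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society Series B*, 73(5):689–710, 2011.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
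16. C. Wang and Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.
17. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
18. S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11:3571–3594, 2010.
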